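\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,braket}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calF}{\mathcal{F}}
\renewcommand{\Pr}{\mathop{\mathbf{Pr}}}
\newcommand{\Ex}{\mathop{\mathbf{E}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Tolerant Testing of Stabilizer States under Local Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

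\begin{document}
\maketitle

\begin{abstract}
A single error in a random location can reduce the stabilizer fidelity of an $n$-qubit state from $1$ to $1/n$. We therefore consider the property of being a stabilizer state \emph{up to errors on $k$ qubits}, and test it on arbitrary mixed inputs. For large $n$ and $1\le k\le n/100$, we prove that $\Theta(k^2\log^2(n/k))$ copies are necessary and sufficient to estimate the fidelity with this property to a small constant additive error. One error thus costs $\Theta(\log^2 n)$ copies, and a small constant error rate costs $\Theta(n^2)$.

The upper bound extends to any known set $E$ of Pauli errors and to unknown stabilizer codes with $r$ logical qubits, where $O((1+r+\log\abs E)^2)$ copies suffice at every constant gap. The tester measures its copies jointly and is not time-efficient. Bell measurements on the same number of copies suffice if one doubles the error radius and squares the fidelity threshold.
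\end{abstract}

\section{Introduction}

A tolerant tester receives copies of a state $\rho$ and decides whether its fidelity with a given class of states is at least $\eps_1$ or at most $\eps_2$. For stabilizer states the relevant quantity is $\calF(\rho)=\max_\phi\braket{\phi|\rho|\phi}$, with the maximum over stabilizer states $\phi$. The six-copy test of \cite{GNW21} was made tolerant at high fidelity in \cite{GIKL24}, and for all $\eps_2\le\eps_1^{O(1)}$ in \cite{AD24,ABD24,BvDH24,MT24}. These works assume a pure input. Motivated by noise, Iyer and Liang \cite{IL24} removed that assumption. In all of these results the number of copies is independent of the number $n$ of qubits.

Noise usually acts qubit by qubit, however, and fidelity does not survive such noise. If we apply $Z$ to $k$ random qubits of a graph state, all nonzero eigenvalues of the result equal $1/\binom nk$. Its stabilizer fidelity is then tiny, although only $k$ qubits have been touched. The usual remedy in fault tolerance is to ask whether a state lies within a few errors of its target (see the filters of \cite{Got09}). We ask this question for an \emph{unknown} target.

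Let $E\subseteq\F_2^{2n}$ be a nonempty set, indexing Pauli errors $W_e$. For a stabilizer code $K$, let $\Pi_{K,E}$ project onto $\sum_{e\in E}W_eK$, and put
\[
\calF_E(\rho,K)\coloneqq\tr(\Pi_{K,E}\,\rho),\qquad
\calF_{E,r}(\rho)\coloneqq\max_K\calF_E(\rho,K),
\]
where $K$ ranges over stabilizer codes with at most $r$ logical qubits. Equivalently, $\calF_{E,r}(\rho)$ is the largest fidelity of $\rho$ with a state supported on one of these subspaces.

\begin{problem}\label{prob:main}
Fix $E$, $r$ and $1\ge\eps_1>\eps_2\ge0$. Using copies of an unknown mixed state $\rho$, distinguish $\calF_{E,r}(\rho)\ge\eps_1$ from $\calF_{E,r}(\rho)\le\eps_2$ with success probability at least $2/3$.
\end{problem}

The main case is $r=0$, where $K$ is a single stabilizer state, with $E$ the set $E_k$ of errors of weight at most $k$. We write $\calF_k\coloneqq\calF_{E_k,0}$, so that $\calF_0=\calF$. Any channel that acts on $k$ qubits of a stabilizer state, at fixed or random locations, produces a state with $\calF_k=1$.

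Two bounds follow from earlier work. Since $\calF_k/\abs{E_k}\le\calF\le\calF_k$, the test of \cite{IL24} works with $(\abs{E_k}/\eps_1)^{O(1)}$ copies, but only when $\eps_2\le(\eps_1/\abs{E_k})^{O(1)}$. Applying the quantum OR lemma \cite{HLM17} to all $2^{O(n^2)}$ stabilizer states handles every constant gap with $O(n^2)$ copies.

\subsection{This Work}

We first solve Problem~\ref{prob:main} at every gap, with a cost that is polylogarithmic in $\abs E$ and has no other dependence on $n$. Logarithms are base $2$.

\begin{theorem}\label{thm:upper}
Let $\Delta=\eps_1-\eps_2$ and $\ell=r+\log(2\abs E/\Delta)$. Using joint measurements, Problem~\ref{prob:main} can be solved with
\[
O\!\left(\frac{\ell^2}{\Delta^2}+\frac{\ell}{\eps_1^2\Delta^2}\right)\ \text{copies of }\rho.
\]
\end{theorem}

For $1\le k\le n/100$ put $s\coloneqq k\log(n/k)$, so that $\log\abs{E_k}=\Theta(s)$. One might expect the cost of an error to be proportional to the number $s$ of bits that describe it. We show that the square is necessary.

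\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large and $1\le k\le n/100$. There is an $\alpha\in[\frac1{100},\frac1{16}]$ such that, for every $0<\Delta\le1-\alpha$, any measurement that distinguishes $\calF_k(\rho)\ge\alpha+\Delta$ from $\calF_k(\rho)\le\alpha$ needs $\Omega(s^2/\Delta^2)$ copies. In particular, distinguishing $\calF_k(\rho)=1$ from $\calF_k(\rho)\le\frac1{16}$ needs $\Omega(s^2)$ copies.
\end{theorem}

At these thresholds the two theorems agree up to a constant factor for all $\Delta\ge2^{-s}$. They also determine the cost of estimation.

\begin{corollary}\label{cor:estimate}
Let $n$ be sufficiently large, $1\le k\le n/100$ and $s^{-1/2}\le\eps\le1/3$. The number of copies needed to estimate $\calF_k(\rho)$ to additive error $\eps$ is
\[
\Theta\!\left(\frac{k^2\log^2(n/k)}{\eps^2}\right).
\]
\end{corollary}

So when $k$ is polylogarithmic in $n$, testing remains exponentially cheaper than the $\Theta(n)$ copies that it takes to learn a noiseless stabilizer state \cite{Mon17}. When $k$ is a small constant times $n$, the search over all stabilizer states is sample-optimal.

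The test of \cite{IL24} needs only two-copy Clifford measurements. We can keep this feature at the price of a weaker guarantee. Here $jE$ is the $j$-fold sumset of $E$, so $2E_k=E_{2k}$.

\begin{theorem}\label{thm:bell}
Let $0<\eps\le1$ and $\ell=r+\log(2\abs E/\eps)$. From $O(\ell^2/\eps^2+\ell/\eps^4)$ nonadaptive Bell measurements of $\rho^{\otimes2}$, one can compute a number $v$ that satisfies, with probability at least $2/3$,
\[
\calF_{E,r}(\rho)^2-\eps\le v\le\calF_{2E,r}(\rho)+\eps .
\]
\end{theorem}

Finally, even an extreme relaxation of the problem does not restore a constant number of copies. The maximally mixed state has $\calF_{\lfloor n/10\rfloor}\le2^{-n/3}$, and ruling out just this one state has a cost linear in $s$.

\begin{theorem}\label{thm:detect}
For $n$ sufficiently large and $1\le k\le n/100$, distinguishing $\calF_k(\rho)\ge\frac12$ from $\rho=I/2^n$ takes $\Theta(s)$ copies. Moreover, if each qubit of an unknown stabilizer state is independently replaced by $I/2$ with probability $p$, then distinguishing the result from $I/2^n$ takes more than $0.7pn-4$ copies.
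\end{theorem}

Our tester corrects errors without learning the state. Diagnosing an error from $E$ takes only $O(\ell)$ well-chosen stabilizers, and a Bell difference sample is often a stabilizer plus four errors. Guessing the errors in $O(\ell)$ samples gives $2^{O(\ell^2)}$ candidate decoders. We check a decoder by running the test of \cite{IL24} on its output. A wrong decoder can output a mixed state even when $\rho$ is pure, so their mixed-state soundness is what makes this check valid.

The main difficulty is that coherent errors can hide part of the stabilizer group from Bell difference sampling. We confine the hidden part to $O(\ell)$ logical qubits. We then show that the target can be exchanged for an almost equally good one that hides nothing.

\begin{remark}
These are bounds on the number of copies. Both testers go through $2^{O(\ell^2)}$ decoders, which is $n^{O(\log n)}$ for $r=0$, constant $k$ and a constant gap. We prove optimality only for $r=0$ and $E=E_k$.
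\end{remark}

\paragraph{Related Works}
Stabilizer bootstrapping \cite{CGYZ24} estimates $\calF(\rho)$ from $n(1/\eps)^{O(\log(1/\eps))}$ copies, and \cite{ADGG26} finds a stabilizer state of polynomially related fidelity in polynomial time. Learning from noisy copies is studied in \cite{ABDY23,TS26,Zab26}, and \cite{CGK25} shows that local noise destroys the two-copy advantage in purity testing. We know of no earlier work on Problem~\ref{prob:main} with $E\ne\{0\}$.

Several of our ingredients come from elsewhere. The overall plan is testing by implicit learning \cite{DLM07}, and measuring sampled Pauli operators to raise the fidelity is the idea behind \cite{CGYZ24}. The dimension bound in Lemma~\ref{lem:hash} is a form of Chang's lemma \cite{Cha02}, proved by entropy as in \cite{IMR14}. Spanning Bell difference samples to locate an approximate Pauli eigenspace, as in Lemmas~\ref{lem:span} and~\ref{lem:exchange}, is due to \cite{GIKL23}. Random quadratic phase states are a standard source of lower bounds, for example in \cite{ABDY23}.

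\section{Preliminaries}

\subsection{Weyl Operators}

Write $G=\F_2^{2n}$. For $x=(a,b)$ and $y=(c,d)$ in $G$, let $[x,y]=a\cdot d+b\cdot c$ and $Q(x)=a\cdot b$. The Weyl operator $W_x$ is the tensor product of Pauli matrices that is proportional to $X^aZ^b$, and the weight of $x$ is the number of non-identity factors. We have $W_xW_y=(-1)^{[x,y]}W_yW_x$. Complements $S^\perp$ are taken with respect to $[\cdot,\cdot]$. A subspace $S$ is \emph{isotropic} if $S\subseteq S^\perp$ and \emph{Lagrangian} if $S=S^\perp$. We use two standard inequalities.

\begin{fact}\label{fact:pauli}
Every state $\rho$ has $\sum_{x\in G}\tr(W_x\rho)^2\le2^n$. The same sum over a set of pairwise anticommuting operators is at most $1$.
\end{fact}

\subsection{Stabilizer Codes}

The joint eigenspaces of $\{W_x:x\in S\}$, for isotropic $S$, will be called the \emph{sectors} of $S$. A sector is a stabilizer code with $n-\dim S$ logical qubits. The sectors of a Lagrangian are stabilizer states.

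Once a sector $C$ is fixed, all the sectors have the form $W_eC$ and are labelled by the cosets $e+S^\perp$. Measuring $S$ therefore returns a coset $\sigma\in G/S^\perp$, the \emph{syndrome relative to $C$}. In these terms, $\calF_E(\rho,C)$ is the probability that $\sigma$ meets $E$. For $z\in S$ we have $\Ex(-1)^{[z,\sigma]}=\pm\tr(W_z\rho)$. If $S$ is measured on both halves of a $2n$-qubit state $\Omega$, then
\begin{equation}\label{eq:agree}
\Pr[\text{the outcomes agree}]=\Ex_{z\in S}\tr\big((W_z\otimes W_z)\Omega\big).
\end{equation}

\begin{fact}\label{fact:project}
Let $L,R$ be isotropic, let $K$ be a sector of $L$, and let $P$ project onto a sector of $R$. Then $L'=(L\cap R^\perp)+R$ is isotropic, $\dim L'\ge\dim L$, and $PK$ lies in a sector of $L'$.
\end{fact}
\begin{proof}
The operators indexed by $L\cap R^\perp$ commute with those indexed by $R$. They therefore commute with $P$ and keep their eigenvalues on $PK$. If the pairing between $L$ and $R$ has rank $c$, then $\dim(L\cap R^\perp)=\dim L-c$ and $\dim(L\cap R)\le\dim(L^\perp\cap R)=\dim R-c$.
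\end{proof}

\begin{fact}\label{fact:logical}
Let $\phi$ be a stabilizer state with Lagrangian $M$, let $\Lambda$ be a subspace of $G$, and let $K$ be the sector of $(M+\Lambda)^\perp$ that contains $\phi$. Then $K$ has at most $\dim\Lambda$ logical qubits, and $\calF_{E+\Lambda}(\rho,\phi)=\calF_E(\rho,K)$.
\end{fact}
\begin{proof}
The sector $K$ is the span of the states $W_x\ket\phi$ with $x\in\Lambda$.
\end{proof}

\subsection{Bell Sampling}

The Bell basis vector $(I\otimes W_y)\,2^{-n/2}\sum_u\ket u\ket u$ is an eigenvector of $W_x\otimes W_x$ with eigenvalue $(-1)^{[x,y]+Q(x)}$. Hence the outcome $y$ of a Bell measurement on $\Omega$ satisfies
\begin{equation}\label{eq:bell}
\Ex(-1)^{[x,y]}=(-1)^{Q(x)}\tr\big((W_x\otimes W_x)\Omega\big).
\end{equation}
A \emph{Bell difference sample} is the sum of two such outcomes \cite{GNW21}. On positive operators $A_1,\dots,A_4$ this procedure defines a nonnegative measure $q_{A_1,\dots,A_4}$ on $G$, linear in each argument, with
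\begin{equation}\label{eq:belldiff}
\sum_x q_{A_1,\dots,A_4}(x)(-1)^{[z,x]}=\prod_{i=1}^4\tr(W_zA_i).
\end{equation}
Conjugating one argument by $W_e$ translates this measure by $e$. We abbreviate $q_{A,A,A,A}$ to $q_A$.

\begin{fact}\label{fact:q}
Let $\rho$ be a state and let $S$ be isotropic.
\begin{enumerate}
\item We have $q_\rho(x)\le2^{-n}$ for all $x$.
\item Modulo $S^\perp$, a sample from $q_\rho$ is distributed as the sum of four independent syndromes of $\rho$.
\item If $\rho'$ is obtained by measuring $S$ and forgetting the outcome, then $q_{\rho'}$ and $q_\rho$ give the same mass to each coset of $S$.
\end{enumerate}
\end{fact}
\begin{proof}
For the first item, invert \eqref{eq:belldiff} and use Fact~\ref{fact:pauli}. For the second, compare the characters $z\in S$. For the third, compare the characters $z\in S^\perp$, for which $\tr(W_z\rho')=\tr(W_z\rho)$.
\end{proof}

\section{The Algorithm}\label{sec:alg}

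The algorithm has parameters $0<\eps\le\tau\le1$. From here on, set
\[
\ell=\lceil r+\log(2\abs E/\eps)\rceil,\qquad T=\lceil8000\,\ell/(\tau\eps)^2\rceil .
\]
We begin by drawing two batches of $T$ Bell difference samples each.

\begin{definition}[Candidates]\label{def:candidates}
The \emph{pool} consists of the elements of $2E$ and all vectors $x+e$, where $x$ is a sample and $e\in4E$. A \emph{candidate} is a triple $(H,\Lambda,C)$ in which $H$ and $\Lambda$ are subspaces of the span of some $150\ell$ or fewer pool vectors, $H$ is isotropic, $\dim\Lambda\le r$, and $C$ is a sector of $H$.
\end{definition}

The pool has at most $(2T+1)\abs E^4=2^{O(\ell)}$ elements, so there are $2^{O(\ell^2)}$ candidates. We think of $H$ as a short list of parity checks and of $\Lambda$ as a set of logical operators. For stabilizer states, $\Lambda=\{0\}$.

\begin{definition}[Decoder]
The decoder of $(H,\Lambda,C)$ measures $H$ and obtains a syndrome $\sigma$ relative to $C$. If $\sigma$ meets $E+\Lambda$, it applies $W_{e_\sigma}$ for a fixed $e_\sigma\in\sigma\cap(E+\Lambda)$ and \emph{keeps} the copy. Otherwise it discards the copy.
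\end{definition}

Kept copies are passed to the following test.

\begin{fact}[{\cite[Theorem 3.7, Corollary 4.2, Appendix A]{IL24}}]\label{fact:IL}
There is a $\pm1$-valued measurement on six copies of an arbitrary mixed state $\omega$ whose mean $\eta(\omega)$ satisfies
\[
\eta(\omega)\ge\calF(\omega)^6\qquad\text{and}\qquad\calF(\omega)\ge\frac{4\eta(\omega)-1}3 .
\]
\end{fact}

Suppose that a decoder keeps a copy of $\rho$ with probability $w$, and that a kept copy is in the state $\omega$. The \emph{score} of the candidate is $w\cdot(4\eta(\omega)-1)/3$, or $0$ if $w=0$.

\begin{lemma}\label{lem:score}
The score of a given candidate can be estimated to error $\eps$, with failure probability $\delta\le1/2$, from $O(\log(1/\delta)/\eps^2)$ copies of $\rho$.
\end{lemma}
\begin{proof}
Decode $N$ copies and let $J$ be the number kept. Run the test of Fact~\ref{fact:IL} on $\lfloor J/6\rfloor$ disjoint groups of kept copies, let $Y$ be the sum of the outcomes, and return $(24Y-J)/(3N)$. Given $J$, the outcomes are independent with mean $\eta(\omega)$. By Hoeffding's inequality, $\abs{J-wN}$ and $\abs{Y-\eta(\omega)\lfloor J/6\rfloor}$ are both $O(\sqrt{N\log(1/\delta)})$ except with probability $\delta$.
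\end{proof}

Different candidates require incompatible measurements. The quantum OR lemma lets them share their copies.

\begin{fact}[\cite{HLM17}]\label{fact:or}
Given projectors $P_1,\dots,P_m$ and $0<\delta<1/2$, there is a measurement on one copy of a state $\Omega$ with the following behavior. If $\tr(P_i\Omega)\ge1-\delta$ for some $i$, it accepts with probability at least $(1-\delta)^2/7$. If $\tr(P_i\Omega)\le\delta$ for all $i$, it accepts with probability at most $4\delta m$.
\end{fact}

To solve Problem~\ref{prob:main}, take $\tau=\eps_1$ and $\eps=\Delta/100$, and proceed as follows.
\begin{enumerate}
\item Draw the samples and list the $m=2^{O(\ell^2)}$ candidates.
\item For each candidate, consider the test that runs Lemma~\ref{lem:score} with $\delta=1/(1000m)$ and passes if the estimate exceeds $\eps_2+\Delta/2$. Regard all these tests as projectors on one register, which holds $O(\ell^2/\eps^2)$ copies of $\rho$ and some ancillas.
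\item Apply Fact~\ref{fact:or} a large constant number of times, each time to fresh copies. Accept if at least a $1/20$ fraction of the runs accept.
\end{enumerate}
The number of copies is as stated in Theorem~\ref{thm:upper}.

\section{Completeness under Local Errors}

A few checks can stand in for a whole stabilizer group if they rarely confuse a wrong correction with a right one.

\begin{definition}\label{def:resolve}
Let $\phi$ be a stabilizer state with Lagrangian $M$, and let $\sigma,\sigma'\in G/M$ be the syndromes of two independent copies of $\rho$ relative to $\phi$. A candidate $(H,\Lambda,C)$ \emph{resolves} $\phi$ if $H\subseteq M$, $\phi\in C$, and each of the sets
\[
\sigma+E+\Lambda\qquad\text{and}\qquad\sigma+\sigma'+2E+\Lambda
\]
meets $H^\perp\setminus M$ with probability at most $\eps$.
\end{definition}

The condition on the second set is needed only in Appendix~\ref{app:bell}.

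\begin{lemma}\label{lem:goodscore}
A candidate $(H,\Lambda,C)$ that resolves $\phi$ has score at least $\calF_{E+\Lambda}(\rho,\phi)-8\eps$.
\end{lemma}
\begin{proof}
Measuring $M$ refines measuring $H$, so neither $w$ nor $\braket{\phi|\omega|\phi}$ changes if we measure $M$ before decoding. Let $\sigma$ be the outcome. The copy is kept whenever $\sigma$ meets $E+\Lambda$, and hence $w\ge\calF_{E+\Lambda}(\rho,\phi)$.

A kept copy is corrected by some $e\in E+\Lambda$ with $\sigma+e\subseteq H^\perp$. Outside an event of probability $\eps$, this forces $\sigma+e=M$, and the output is $\phi$. Thus $w(1-\calF(\omega))\le\eps$. Fact~\ref{fact:IL} gives $w(1-\eta(\omega))\le6\eps$, so the score is $w-\frac43w(1-\eta(\omega))\ge w-8\eps$.
\end{proof}

The rest of this section shows that the list contains such a candidate.

\begin{theorem}\label{thm:list}
Suppose that $\calF_{E,r}(\rho)\ge\tau$. With probability at least $0.97$, some candidate $(H,\Lambda,C)$ resolves a stabilizer state $\phi$ with $\calF_{E+\Lambda}(\rho,\phi)\ge\calF_{E,r}(\rho)-\eps$.
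\end{theorem}

Fix a code $K$ that attains $F\coloneqq\calF_{E,r}(\rho)\ge\tau$. It is a sector of an isotropic subspace $L$ with $\dim L\ge n-r$. The first batch will provide checks that handle all but $O(\ell)$ qubits. The second batch will provide those operators on the remaining qubits that sampling can see. We then replace $K$ by a code that needs no other operators.

\begin{lemma}\label{lem:hash}
There is a subspace $S\subseteq L$, independent of the samples and with $\dim(S^\perp/S)\le20\ell$, for which the following holds. Let $C_0$ be the sector of $S$ that contains $K$, and let $\sigma,\sigma'$ be independent syndromes of $\rho$ relative to $C_0$. With probability at least $0.98$ over the first batch, the span of some $130\ell$ or fewer pool vectors contains a subspace $H_1\subseteq S$ such that each of $\sigma+E$ and $\sigma+\sigma'+2E$ meets $H_1^\perp\setminus S^\perp$ with probability at most $\eps$.
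\end{lemma}
\begin{proof}
Call a sample $x$ a \emph{hit} if $x\in L^\perp+4E$. By Fact~\ref{fact:q}(2), a hit has probability at least $\tau^4$. For each possible hit $x$, fix a vector $u(x)\in L^\perp\cap(x+4E)$. Let $\lambda$ be the distribution of $u(x)$ conditioned on a hit. By Fact~\ref{fact:q}(1),
\[
\lambda(u)\le\tau^{-4}\abs E^42^{-n}\le2^{4\ell}/\abs{L^\perp},
\]
so $\lambda$ has entropy at least $\dim L^\perp-4\ell$.

Consider the errors that $\lambda$ seldom detects:
\[
D=\Big\{z\in G:\Pr_{u\sim\lambda}\big[[u,z]=1\big]<\tfrac1{10}\Big\}\supseteq L .
\]
Suppose that $a$ elements of $D$ are linearly independent modulo $L$, and extend them to a basis of $G/L$. A vector $u\in L^\perp$ is determined by its $\dim L^\perp$ symplectic products with this basis. Under $\lambda$, each of the first $a$ of these bits has entropy below $1/2$. So $\lambda$ has entropy at most $\dim L^\perp-a/2$, and $a\le8\ell$.

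Define $S$ by $S^\perp=\spn(D)+L^\perp$. Then $S\subseteq L$ and $\dim(S^\perp/L)\le8\ell+2r\le10\ell$. It follows that $\dim(S^\perp/S)=2(\dim S^\perp-n)\le20\ell$.

Since $T\tau^4\ge8000\ell$, the first batch contains $t=130\ell$ hits with probability at least $0.99$. For the analysis, extend the batch indefinitely. The first $t$ hits then give independent vectors $u_1,\dots,u_t\sim\lambda$. Put $U_1=\spn(u_1,\dots,u_t)$ and $H_1=U_1\cap S$, so that $H_1^\perp=U_1^\perp+S^\perp$.

Fix $z\notin S^\perp$. It belongs to $H_1^\perp$ exactly when $z+S^\perp$ meets $U_1^\perp$. The set $z+S^\perp$ is disjoint from $D$ and consists of at most $2^{10\ell}$ cosets of $L$. Each of these cosets is orthogonal to all the $u_i$ with probability at most $0.9^t$. Hence $\Pr[z\in H_1^\perp]\le2^{10\ell}0.9^t$. The two probabilities in the lemma therefore have expected sum at most $2\abs E^22^{10\ell}0.9^t\le\eps/100$. Markov's inequality finishes the proof.
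\end{proof}

Keep $S$ and $C_0$ as in Lemma~\ref{lem:hash}, and set $\xi=(\tau\eps)^2/4$.

\begin{lemma}\label{lem:span}
With probability at least $0.99$ over the second batch, there is a subspace $V\subseteq S^\perp$, spanned by $S$ and at most $20\ell$ pool vectors, such that
\begin{equation}\label{eq:V}
2E\cap S^\perp\subseteq V\qquad\text{and}\qquad q_\rho\big((S^\perp\setminus V)+4E\big)\le\xi .
\end{equation}
\end{lemma}
\begin{proof}
Start from $V=S+\spn(2E\cap S^\perp)$ and read the samples in order. Whenever a sample $x$ has $x+e\in S^\perp\setminus V$ for some $e\in4E$, adjoin one such vector to $V$. There are at most $20\ell$ enlargements, and $20\ell$ pool vectors always suffice to span $V$ modulo $S$.

The conditional probability of an enlargement is $q_\rho((S^\perp\setminus V)+4E)$, which never increases. If its final value exceeds $\xi$ with probability $\pi$, then the expected number of enlargements is at least $T\xi\pi$. Thus $\pi\le20\ell/(T\xi)\le0.01$.
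\end{proof}

The subspace $V$ need not contain $L$. If it does not, the missing directions force the decoded state to be nearly an eigenstate of other Pauli operators, and we can use those operators instead.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $S\subseteq V\subseteq S^\perp$ satisfy \eqref{eq:V}. There is an isotropic subspace $L'$ with $S\subseteq L'$, $L'^\perp\subseteq V$ and $\dim L'\ge n-r$, and a sector $K'\subseteq C_0$ of $L'$ with $\calF_E(\rho,K')\ge F-\eps$.
\end{lemma}
\begin{proof}
For $\sigma\in G/S^\perp$, let $\rho_\sigma$ be the diagonal block of $\rho$ in the sector with syndrome $\sigma$ relative to $C_0$. For each $\sigma$ that meets $E$, choose $e_\sigma\in\sigma\cap E$ and put $\omega_\sigma=W_{e_\sigma}\rho_\sigma W_{e_\sigma}$. All sums below run over these $\sigma$. Write $\sum_\sigma\omega_\sigma=w\omega$, where $\omega$ is a state supported on $C_0$. Note that $w=\calF_E(\rho,C_0)\ge F\ge\tau$.

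\emph{The samples of $\omega$ lie mostly in $V$.}
The distribution $q_\omega$ is supported on $S^\perp$ by Fact~\ref{fact:q}(2). Multilinearity gives
\[
w^4q_\omega(S^\perp\setminus V)
=\sum_{\sigma_1,\dots,\sigma_4}q_{\rho_{\sigma_1},\dots,\rho_{\sigma_4}}\big((S^\perp\setminus V)+e_{\sigma_1}+\dots+e_{\sigma_4}\big)
\le q_{\rho'}\big((S^\perp\setminus V)+4E\big),
\]
where $\rho'$ is the sum of all the diagonal blocks. The last set is a union of cosets of $S$. By Fact~\ref{fact:q}(3) and \eqref{eq:V}, the right side is at most $\xi$. Put $R=V^\perp\supseteq S$ and $\beta=\xi/w^4\le1/4$. Then \eqref{eq:belldiff} yields
\begin{equation}\label{eq:R}
\Ex_{z\in R}\tr(W_z\omega)^4=q_\omega(V)\ge1-\beta\ge\tfrac34 .
\end{equation}

\emph{The state $\omega$ lies mostly in one sector of $R$.}
First we check that $R$ is isotropic. Suppose $z_1,z_2\in R$ have $[z_1,z_2]=1$. Each coset of $\spn(z_1,z_2)$ in $R$ contains an element orthogonal to both $z_1$ and $z_2$, and its other three elements pairwise anticommute. By Fact~\ref{fact:pauli}, the average in \eqref{eq:R} would be at most $1/2$, a contradiction.

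By \eqref{eq:agree}, measuring $R$ on two copies of $\omega$ gives equal outcomes with probability $\Ex_{z\in R}\tr(W_z\omega)^2\ge1-\beta$. So the projector $P$ onto some sector of $R$ has $\tr(P\omega)\ge1-\beta$. This sector lies in $C_0$, because $R\supseteq S$ and $\omega$ is supported on $C_0$.

\emph{Projecting $K$ onto this sector loses little.}
Let $B_\sigma$ and $B'_\sigma$ be the projectors onto
\[
\sum_{e\in\sigma\cap E}W_{e+e_\sigma}K\qquad\text{and}\qquad\sum_{e\in\sigma\cap E}W_{e+e_\sigma}PK,
\]
respectively. Then $F=\sum_\sigma\tr(B_\sigma\omega_\sigma)$. Put $F'=\sum_\sigma\tr(B'_\sigma\omega_\sigma)$. Each $e+e_\sigma$ above lies in $2E\cap S^\perp\subseteq V=R^\perp$, so $W_{e+e_\sigma}$ commutes with $P$. Hence $P$ maps the range of $B_\sigma$ onto the range of $B'_\sigma$, which implies $PB_\sigma P\preceq B'_\sigma$. In Hilbert--Schmidt norm,
\[
\norm{B_\sigma\omega_\sigma^{1/2}}_2\le\norm{B_\sigma P\omega_\sigma^{1/2}}_2+\norm{(I-P)\omega_\sigma^{1/2}}_2 .
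\]
Taking the Euclidean norm over $\sigma$ gives $\sqrt F\le\sqrt{F'}+\sqrt{w\beta}$. Since $w\beta=\xi/w^3\le\tau/4<F$, we get $PK\ne0$ and
\[
F'\ge F-2\sqrt{Fw\beta}\ge F-2w\sqrt\beta=F-\tau\eps/w\ge F-\eps .
\]

By Fact~\ref{fact:project}, $PK$ lies in a sector $K'$ of $L'=(L\cap V)+R$, and $\dim L'\ge\dim L$. Since $L'\supseteq R\supseteq S$, we have $L'^\perp\subseteq V$ and $K'\subseteq C_0$. Finally, $K'\supseteq PK$ gives $\calF_E(\rho,K')\ge F'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
With probability at least $0.97$, Lemmas~\ref{lem:hash} and~\ref{lem:span} both succeed. Let $U$ be the span of the at most $150\ell$ pool vectors that they provide. Then $H_1\subseteq U$ and $V\subseteq S+U$. Take $L'$ and $K'$ from Lemma~\ref{lem:exchange}. Extend $L'$ to a Lagrangian $M$, and let $\phi\in K'$ be a sector of $M$. We have
\[
S\subseteq M\subseteq L'^\perp\subseteq V\subseteq S+U .
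\]
So $M$ has a complement $\Lambda$ in $L'^\perp$ with $\Lambda\subseteq U$, and $\dim\Lambda=n-\dim L'\le r$. By Fact~\ref{fact:logical}, $\calF_{E+\Lambda}(\rho,\phi)=\calF_E(\rho,K')\ge F-\eps$.

Let $H=M\cap U$, and let $C$ be the sector of $H$ that contains $\phi$. Then $(H,\Lambda,C)$ is a candidate. The inclusions above give $H+S=M$, that is, $H^\perp\cap S^\perp=M$. Since also $H_1\subseteq H$,
\[
H^\perp\setminus M\subseteq H_1^\perp\setminus S^\perp .
\]
The set on the right is invariant under translation by $S^\perp$, which contains both $M$ and $\Lambda$. Because $\phi\in C_0$, a syndrome relative to $\phi$ reduces modulo $S^\perp$ to a syndrome relative to $C_0$. The two bounds in Definition~\ref{def:resolve} now follow from Lemma~\ref{lem:hash}.
\end{proof}

\section{Soundness under Local Errors}

Soundness does not depend on how the candidates were found.

\begin{lemma}\label{lem:sound}
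Every candidate has score at most $\calF_{E,r}(\rho)$.
\end{lemma}
\begin{proof}
We may assume that $w>0$. By Fact~\ref{fact:IL}, the score is at most $w\calF(\omega)$. The state $\omega$ is supported on $C$, so projecting a stabilizer state onto $C$ and normalizing cannot decrease its fidelity with $\omega$. By Fact~\ref{fact:project}, $\calF(\omega)$ is therefore attained by a stabilizer state $\psi\in C$. The vectors $W_{e_\sigma}\ket\psi$ lie in distinct sectors of $H$ and so are orthonormal. Hence
\[
w\calF(\omega)=\sum_\sigma\braket{\psi|W_{e_\sigma}\rho W_{e_\sigma}|\psi}\le\calF_{E+\Lambda}(\rho,\psi)\le\calF_{E,r}(\rho),
\]
where the last step is Fact~\ref{fact:logical}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\calF_{E,r}(\rho)\le\eps_2$, then by Lemmas~\ref{lem:sound} and~\ref{lem:score} each test in Step 2 passes with probability at most $\delta$. A run of Fact~\ref{fact:or} then accepts with probability at most $0.004$.

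If $\calF_{E,r}(\rho)\ge\eps_1$, then by Theorem~\ref{thm:list} and Lemma~\ref{lem:goodscore} some candidate has score at least $\eps_1-9\eps$, except with probability $0.03$. Its test passes with probability at least $1-\delta$, and a run accepts with probability at least $0.14$. Step 3 separates the two cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:estimate}]
Maintain an interval that contains $\calF_k(\rho)$, starting from $[0,1]$. A test with thresholds at the two trisection points lets us discard one third of it. Stop when its length is at most $\eps$. The $j$th round from the end has gap $\Omega(\eps(3/2)^j)$, and $O(j)$ repetitions reduce its failure probability to $2^{-j}/10$. Summing the bound of Theorem~\ref{thm:upper} over the rounds gives $O(s^2/\eps^2+s/\eps^4)=O(s^2/\eps^2)$ copies. The lower bound is Theorem~\ref{thm:lower} with $\Delta=2.5\eps$.
\end{proof}

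\section{Lower Bounds}

\subsection{Dephased Graph States}

For $f(u)=\sum_{i<j}f_{ij}u_iu_j$ on $\F_2^m$, let $\ket f=2^{-m/2}\sum_u(-1)^{f(u)}\ket u$. For a distribution $\nu$ on $\F_2^m$, put
\[
\rho_{f,\nu}=\sum_z\nu(z)\,Z^z\ket f\!\bra fZ^z,\qquad\widehat\nu(v)=\sum_z\nu(z)(-1)^{z\cdot v}.
\]
Let $\Gamma$ be a uniformly random symmetric $m\times m$ matrix over $\F_2$ with zero diagonal.

\begin{lemma}\label{lem:chi}
If a measurement on $N$ copies distinguishes $I/2^m$ from every $\rho_{f,\nu}$ with success probability $2/3$, then
\[
\chi_N\coloneqq\Ex_\Gamma\Big(\sum_{v\in\ker\Gamma}\widehat\nu(v)^2\Big)^N-1\ge\frac49 .
\]
\end{lemma}
\begin{proof}
Let $\bar\rho=\Ex_f\rho_{f,\nu}^{\otimes N}$ for uniform $f$. By the hypothesis and Cauchy--Schwarz,
\[
\tfrac49\le\norm{\bar\rho-I/2^{mN}}_1^2\le2^{mN}\tr(\bar\rho^2)-1=\Ex_{f,f'}\big(2^m\tr(\rho_{f,\nu}\rho_{f',\nu})\big)^N-1 .
\]
The $(u,u+v)$ entry of $\rho_{f,\nu}$ is $2^{-m}(-1)^{f(u)+f(u+v)}\widehat\nu(v)$. The form $g=f+f'$ satisfies $g(u)+g(u+v)=g(v)+u^T\Gamma v$, with $\Gamma$ distributed as above. Therefore
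\[
0\le2^m\tr(\rho_{f,\nu}\rho_{f',\nu})=\sum_{v\in\ker\Gamma}(-1)^{g(v)}\widehat\nu(v)^2\le\sum_{v\in\ker\Gamma}\widehat\nu(v)^2 .\qedhere
\]
\end{proof}

We need two counts. The space $\F_2^m$ has at most $4\cdot2^{d(m-d)}$ subspaces of dimension $d$. A fixed one lies in $\ker\Gamma$ with probability $2^{\binom{m-d}2-\binom m2}=2^{-dm+d(d+1)/2}$. Together they give
\begin{equation}\label{eq:corank}
\Pr[\dim\ker\Gamma\ge d]\le4\cdot2^{-d(d-1)/2}.
\end{equation}

\subsection{The Quadratic Bound}

We encode a graph state on $m=\Theta(s)$ qubits in such a way that phase errors of weight $k$ produce a constant fraction of all logical phase errors. A copy then reveals only $O(1)$ bits about a graph that has $\Theta(s^2)$ bits.

Let $\mathcal B_j\subseteq\F_2^n$ be the Hamming ball of radius $j$. Put $b=\binom nk$ and $m=\lceil\log b\rceil+5$, so that $32b\le2^m<64b$. Since $k\le n/100$, we have $b\ge(n/k)^k\ge100^k$, $\abs{\mathcal B_{k-1}}\le\abs{\mathcal B_k}/99$ and $\abs{\mathcal B_k}\le2b$.

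\begin{lemma}\label{lem:matrix}
There is a matrix $A\in\F_2^{m\times n}$ with the following properties, where $\mu$ is the distribution of $Az$ for a uniform $z$ of weight exactly $k$.
\begin{enumerate}
\item For every $v\ne0$, the vector $A^Tv$ has weight greater than $2k$.
\item The image of the ball satisfies $\abs{A\mathcal B_k}\ge\frac34\abs{\mathcal B_k}$.
\item We have $\sum_{v\ne0}\widehat\mu(v)^2\le512$ and $\sum_{v\ne0}\widehat\mu(v)^4\le512\,b^{-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $A$ uniformly. We show that each of the four conditions fails with probability at most $1/8$. Item 1 fails with probability at most $64b\abs{\mathcal B_{2k}}2^{-n}\le64\cdot2^{-0.7n}$, and $n\ge100$. For item 2, the expected number of unordered pairs in $\mathcal B_k$ with equal images is at most $\abs{\mathcal B_k}^2/2^{m+1}\le\abs{\mathcal B_k}/32$, and Markov's inequality applies.

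For $v\ne0$, the vector $y=A^Tv$ is uniform. The coefficient $\widehat\mu(v)=\Ex_z(-1)^{z\cdot y}$ is a polynomial of degree $k$ in the signs $(-1)^{y_i}$, with second moment $1/b$. Bonami's inequality $\Ex h^4\le9^k(\Ex h^2)^2$ for such polynomials \cite[Chapter 9]{OD14} bounds its fourth moment by $9^k/b^2\le b^{-3/2}$. The sums in item 3 thus have expectations below $64$ and $64b^{-1/2}$, and Markov's inequality applies again.
\end{proof}

Fix such an $A$. By item 1, $J\ket u=\ket{A^Tu}$ is an isometry. It maps stabilizer states to stabilizer states and satisfies $Z^zJ=JZ^{Az}$. Define
\[
\rho_0=JJ^\dagger/2^m,\qquad\alpha=\abs{A\mathcal B_k}/2^m\in\big[\tfrac3{256},\tfrac1{16}\big].
\]
We must bound $\calF_k(\rho_0)$ over all $n$-qubit stabilizer states, including those outside the range of $J$, and over errors of all Pauli types.

\begin{lemma}\label{lem:null}
We have $\calF_k(\rho_0)\le\alpha$.
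\end{lemma}
\begin{proof}
Let $S=\{(0,z):Az=0\}$, so that $JJ^\dagger=\Ex_{x\in S}W_x$. Take a stabilizer state $\phi$ with Lagrangian $M$, and let $2^j$ be the index of $S\cap M$ in $S$. The overlap $\braket{\phi|W_eJJ^\dagger W_e|\phi}$ equals $2^{-j}$ for $e$ in one coset $\mathcal C$ of $(S\cap M)^\perp$, and vanishes for all other $e$. Hence $\tr(\Pi_{\phi,E_k}JJ^\dagger)$ is $2^{-j}$ times the number of classes of $E_k\cap\mathcal C$ modulo $M$. We show that this product is at most $\abs{A\mathcal B_k}$.

The set $\mathcal C$ consists of $2^j$ cosets of $S^\perp=\{(a,z):a\in\operatorname{im}A^T\}$. By Lemma~\ref{lem:matrix}(1), all errors $(a,z)\in E_k$ in one such coset have the same $a$.

If $j=0$, then $S\subseteq M$. The class of $(a,z)$ modulo $M$ is determined by $Az\in A\mathcal B_k$, which gives the claim.

If $j\ge1$, we count the errors themselves. At most one coset has $a=0$, and it contains at most $\abs{\mathcal B_k}$ errors. When $a\ne0$, the vector $z$ has weight at most $k-1$ outside one fixed coordinate, so the coset contains at most $2\abs{\mathcal B_{k-1}}\le\abs{\mathcal B_k}/49$ errors. The product is at most $(\frac12+\frac1{49})\abs{\mathcal B_k}\le\abs{A\mathcal B_k}$, by Lemma~\ref{lem:matrix}(2).
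\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\theta=\Delta/(1-\alpha)\le1$, and define $\nu(z)=(1-\theta)2^{-m}+\theta\mu(z)$. Errors of weight at most $k$ take $J\ket f$ to all the states $JZ^z\ket f$ with $z\in A\mathcal B_k$. Therefore
\[
\calF_k(J\rho_{f,\nu}J^\dagger)\ge\nu(A\mathcal B_k)=(1-\theta)\alpha+\theta=\alpha+\Delta .
\]
By Lemma~\ref{lem:null}, a tester with $N$ copies distinguishes these states from $\rho_0$. So $\chi_N\ge4/9$ by Lemma~\ref{lem:chi}.

Write $\sum_{v\in\ker\Gamma}\widehat\nu(v)^2=1+\theta^2Y$, where $Y=\sum_{0\ne v\in\ker\Gamma}\widehat\mu(v)^2\le512$. Let $d=\lfloor\frac14\log b\rfloor$. If $\dim\ker\Gamma\le d$, then Cauchy--Schwarz and Lemma~\ref{lem:matrix}(3) give $Y\le(2^d\cdot512b^{-1/2})^{1/2}\le23b^{-1/8}$. With \eqref{eq:corank}, we obtain
\[
\chi_N\le\big(e^{23\theta^2Nb^{-1/8}}-1\big)+4\cdot2^{-d^2/2}e^{512\theta^2N}.
\]
If $\theta^2N\le c\log^2b$ for a small absolute constant $c>0$, both terms tend to zero as $b\to\infty$. Since $b\ge n$, $\log b\ge s$ and $\theta\le\frac{16}{15}\Delta$, it follows that $N=\Omega(s^2/\Delta^2)$.
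\end{proof}

\subsection{Ruling Out the Maximally Mixed State}

\begin{proof}[Proof of Theorem~\ref{thm:detect}]
\emph{Lower bounds.} Apply Lemma~\ref{lem:chi} with $m=n$. Let $h=-\log\sum_z\nu(z)^2$, so that $\sum_v\widehat\nu(v)^2=2^{n-h}$. Expand $\chi_N$ as a sum over nonzero $N\times n$ matrices with rows $v_1,\dots,v_N$. A matrix of rank $d$ contributes $2^{-dn+d(d+1)/2}\prod_i\widehat\nu(v_i)^2$.

There are at most $4\cdot2^{d(N-d)}$ choices for its column space. Once that space is fixed, the matrix is determined by $d$ rows in fixed positions, and the other rows contribute factors of at most $1$. Thus
\[
\chi_N\le\sum_{d\ge1}4\cdot2^{d(N-d)}\,2^{-dn+d(d+1)/2}\,2^{d(n-h)}\le4\sum_{d\ge1}2^{d(N-h)} .
\]
This is below $4/9$ if $N\le h-4$, so more than $h-4$ copies are needed.

If $\nu$ is uniform on vectors of weight $k$, then $\calF_k(\rho_{f,\nu})=1$ and $h=\log b\ge s$. For depolarizing noise, write the channel on each qubit as $Z$-dephasing followed by $X$- and $Y$-dephasing, each of which scales the other two Pauli matrices by $\sqrt{1-p}$. The last two channels fix $I/2^n$ and cannot help a distinguisher. The first has $h=-n\log(1-p/2)\ge0.7pn$.

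\emph{Upper bound.} Let $g=\log\abs{E_k}\le n/10$, $j=\lceil5g\rceil\le n$ and $t=10j$. Draw $32t$ Bell difference samples. Accept if some $t$ of them can be made pairwise orthogonal by adding an element of $4E_k$ to each.

If $\calF_k(\rho)\ge1/2$, then by Fact~\ref{fact:q}(2) there is a Lagrangian $M$ such that each sample lies in $M+4E_k$ with probability at least $1/16$. The test then accepts with probability $1-o(1)$.

If $\rho=I/2^n$, the samples are uniform. Fix $t$ of them and their corrections, and reveal the corrected vectors one at a time. Suppose the earlier ones span an isotropic space of dimension $i$. The next vector lies in this space with probability at most $2^{-n}$, and is orthogonal to it with probability $2^{-i}$. Summing over the set of steps at which the dimension grows, all $t$ vectors are pairwise orthogonal with probability at most $2^t2^{-j(t-j)}\le2^{t-4.5gt}$. There are at most $\binom{32t}t2^{4gt}\le2^{7t+4gt}$ choices to consider, so the test accepts with probability $o(1)$.
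\end{proof}

\section{Conclusion}

For $1\le k\le n/100$ and large $n$, it takes $\Theta(s)$ copies to notice stabilizer structure under $k$ errors and $\Theta(s^2)$ copies to quantify it, where $s=k\log(n/k)$. Between these two tasks lies the problem of distinguishing $\calF_k\ge0.9$ from $\calF_{10k}\le0.1$. Our results place its cost between $\Omega(s)$ and $O(s^2)$, and we do not know where it falls. We also leave open whether two-copy measurements can match Theorem~\ref{thm:upper} without doubling the radius, and whether $\calF_1$ can be estimated to constant error in polynomial time.

\appendix

\section{Testing with Bell Measurements Only}\label{app:bell}

A Bell sample reveals the sum of the syndromes of two copies, for every $H$ at once. We can therefore correct one copy towards the other in classical postprocessing, and all candidates can share the same data. The corrected pair is separable but need not be a product state. So we first extend the high-fidelity argument of \cite[Appendix A]{IL24} to separable pairs.

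For a Lagrangian $M$, let $a_M(\Omega)$ denote the agreement probability in \eqref{eq:agree}.

\begin{lemma}\label{lem:separable}
Let $\Omega$ be a separable state on two $n$-qubit registers. Let $\eta=\Ex(-1)^{Q(y_1+y_2+y_3)}$, where $y_1,y_2,y_3$ are independent Bell samples of $\Omega$.
\begin{enumerate}
\item Every Lagrangian $M$ satisfies $1-\eta\le4(1-a_M(\Omega))$.
\item Suppose that measuring an isotropic subspace $H$ on both registers always gives equal outcomes. Then some Lagrangian $M\supseteq H$ has $a_M(\Omega)\ge(8\eta-5)/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $g(x)=\tr((W_x\otimes W_x)\Omega)$. The identity $(-1)^{Q(y)}=2^{-n}\sum_x(-1)^{[x,y]+Q(x)}$ and \eqref{eq:bell} give $\eta=2^{-n}\sum_xg(x)^3$. We also have
\[
\sum_x\abs{g(x)}\le2^n,\qquad\abs{g(x)}+\abs{g(x')}\le1\ \text{ whenever }[x,x']=1 .
\]
For product states these follow from Fact~\ref{fact:pauli} and Cauchy--Schwarz, and convexity extends them to $\Omega$.

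For item 1, use $g^3\ge3g-2$ on $M$ and $g^3\ge-\abs g$ elsewhere. This gives $\eta\ge(3a_M-2)-(1-a_M)=4a_M-3$.

For item 2, the set $D=\{x:g(x)>1/2\}$ contains $H$, and its elements are pairwise orthogonal. Let $M\supseteq D$ be a Lagrangian, and put $c=2^{-n}\sum_{x\in D}g(x)$. Outside $D$ we have $g^3\le\abs g/4$, so $\eta\le c+(1-c)/4$. Hence $a_M\ge c-(1-c)\ge(8\eta-5)/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bell}]
Form the candidates of Definition~\ref{def:candidates} with $\tau=\eps$. This takes $O(\ell/\eps^4)$ Bell samples. Then draw $O(\ell^2/\eps^2)$ further Bell samples.

A candidate $(H,\Lambda,C)$ processes each new sample $y$ as follows. Since $Q$ is linear on $H$, there is a unique $\gamma\in G/H^\perp$ with $[x,\gamma]=[x,y]+Q(x)$ for all $x\in H$. If $\gamma$ meets $2E+\Lambda$, keep $y+u+e_\gamma$, where $u\in H$ is uniform and $e_\gamma\in\gamma\cap(2E+\Lambda)$ is fixed. Otherwise discard $y$.

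By \eqref{eq:bell}, adding $u$ has the same effect on the distribution as measuring $H$ on both copies beforehand. In that experiment, $\gamma$ is the sum of the two syndromes, and adding $e_\gamma$ amounts to applying $W_{e_\gamma}$ to the second copy. So the kept vectors are Bell samples of the separable state
\[
\Omega=\frac1w\sum_{\sigma+\sigma'\text{ meets }2E+\Lambda}\rho_\sigma\otimes W_{e_{\sigma+\sigma'}}\rho_{\sigma'}W_{e_{\sigma+\sigma'}} ,
\]
where the $\rho_\sigma$ are the diagonal blocks of $\rho$ for $H$, and $w$ is the probability of keeping a sample. Measuring $H$ on the two halves of $\Omega$ always gives equal outcomes.

Define the \emph{pair score} to be $w(8\eta-5)/3$, with $\eta$ as in Lemma~\ref{lem:separable}, or $0$ if $w=0$. Use the estimator of Lemma~\ref{lem:score}, adapted to this score and to groups of three kept samples. By a union bound, with probability at least $0.9$ all $2^{O(\ell^2)}$ pair scores are estimated to within $\eps$. Let $v$ be the largest estimate, or $0$ if all the estimates are negative.

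\emph{Soundness.} By Lemma~\ref{lem:separable}(2), each pair score is at most $w\,a_M(\Omega)$ for some Lagrangian $M\supseteq H$. This is at most the probability that the sum of two independent $M$-syndromes of $\rho$ meets $2E+\Lambda$. Condition on the first outcome, which is a stabilizer state $\psi$. The conditional probability is $\calF_{2E+\Lambda}(\rho,\psi)$, and this is at most $\calF_{2E,r}(\rho)$ by Fact~\ref{fact:logical}. Thus $v\le\calF_{2E,r}(\rho)+\eps$.

\emph{Completeness.} Put $F=\calF_{E,r}(\rho)$. If $F<\eps$, then $v\ge0\ge F^2-\eps$. Otherwise, with probability at least $0.97$, Theorem~\ref{thm:list} gives a candidate that resolves a state $\phi$, with Lagrangian $M$ and $\calF_{E+\Lambda}(\rho,\phi)\ge F-\eps$. A pair is kept whenever both of its syndromes meet $E+\Lambda$, so $w\ge F^2-2\eps$. The second condition of Definition~\ref{def:resolve} gives $w(1-a_M(\Omega))\le\eps$. By Lemma~\ref{lem:separable}(1), the pair score is
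\[
w-\tfrac83w(1-\eta)\ge w-\tfrac{32}3\eps\ge F^2-13\eps .
\]
Hence $v\ge F^2-14\eps$. Replacing $\eps$ by $\eps/14$ proves the theorem.
\end{proof}

\end{document}
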